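# A Short Proof that the Capacitated Vehicle Routing Problem Has No Strongest Compact Formulation unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dollevoet, Munari and Spliet proved that, if $P \neq NP$, the capacitated vehicle routing problem has no strongest compact formulation, where compact formulations are understood to be constructible in polynomial time. Their argument combines the NP-hardness of the set partitioning bound with their $p$-step formulation. We give a proof of a few lines that needs neither ingredient. We also recover their sharper conclusion that, if $P \neq NP$, every compact formulation is outperformed on some instance by a $p$-step formulation. This takes one averaging argument, which also shows that the set partitioning bound is strongly NP-hard to compute. Finally, the same argument and a single walk give a short proof of their result that the basic $s$-step formulation is at least as strong as the basic $p$-step formulation if and only if $p$ divides $s$.

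## 1 Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles based at a depot must serve a set of customers at minimum travel cost. Exact algorithms start from an integer programming formulation, and their performance depends on its LP bound. The set partitioning formulation of Balinski and Quandt (1964) has a strong bound but exponentially many variables. This has motivated a sequence of ever stronger compact formulations, see Letchford and Salazar-González (2015) and Leggieri and Haouari (2017).

Dollevoet, Munari and Spliet (2020), hereafter DMS, showed that this sequence has no last member if $P \neq NP$. Their tool is the $p$-step formulation, whose variables correspond to paths of $p$ arcs. It is compact for fixed $p$, and it attains the set partitioning bound on instances with fewer than $p$ customers. DMS derive a lower bound on the flow through the depot and use it to reduce the partition problem to the computation of the set partitioning bound. The same flow bound enters their longest proof, which shows that increasing $p$ can weaken the formulation.

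Several other results are closely related. Munari et al. (2017) compare the bounds of an earlier $p$-step formulation, which has Miller-Tucker-Zemlin load constraints. Spliet (2023) proves strong NP-hardness of the pricing problem of the set partitioning formulation, and Fukasawa and Gunter (2023) prove it for the LP relaxation under stochastic demands. The journal version of DMS (Dollevoet et al. 2026) describes the same line of argument in its abstract, and it thanks Anton Kleywegt for suggesting a proof of strong NP-hardness of the set partitioning bound. We have not been able to consult that proof. We therefore claim no priority for strong NP-hardness, and our reduction may overlap with it.

In this paper, we simplify the proofs of DMS without weakening their statements. Our main result is Theorem 7. Its first part excludes a strongest compact formulation if $P \neq NP$, and its proof involves no analysis of any particular LP relaxation. Its second part is the sharper statement about $p$-step formulations. For this we replace the flow bound by the observation that some step of an optimal solution has at most average cost per customer. That observation also leads to a short comparison of the $p$-step bounds, in which one construction replaces two constructions of DMS. The only external results we use are that linear programs can be solved in polynomial time (Khachiyan 1979) and that deciding whether an undirected graph has a Hamiltonian path is NP-complete (Garey and Johnson 1979).

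Section 2 recalls the $p$-step formulation and proves the properties we need. Section 3 contains the results on LP bounds and a comparison with the earlier proofs. Section 4 concludes.

## 2 The $p$-step formulation

We fix our terminology in Section 2.1, state the formulation of DMS in Section 2.2, and verify that it is valid and compact in Section 2.3.

### 2.1 The capacitated vehicle routing problem

Let $N'=\{1,\dots,n\}$ be the customers, and let $0$ and $n+1$ be the starting and ending depot. The graph $G$ on these nodes has an arc $(i,j)$ of cost $c_{ij}\ge 0$ whenever $i\ne j$, $i\ne n+1$ and $j\ne 0$. The vehicle capacity is $Q$, customer $i$ has demand $0<q_i\le Q$, and $q_0=q_{n+1}=0$. A *route* is an elementary path from $0$ to $n+1$ with total demand at most $Q$. We write $z^*$ for the minimum cost of a set of routes that visits every customer exactly once. In statements about complexity, all data are rational.

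A *formulation* $F$ assigns to each instance a mixed integer linear minimization problem with optimal value $z^*$. Its LP bound is denoted by $z_F$, so $z_F\le z^*$. We call $F$ *compact* if this problem can be constructed in polynomial time. Then $z_F$ can be computed in polynomial time, which is the property of compact formulations that DMS use. We say that $F'$ is *at least as strong* as $F$ if $z_{F'}\ge z_F$ on every instance, and *strictly stronger* if in addition $z_{F'}>z_F$ on some instance. A *strongest* compact formulation is one that is at least as strong as every compact formulation.

### 2.2 Linear programming relaxation

A *$p$-step* is a pair $r=(P_r,d_r)$. Here $P_r$ is an elementary path with exactly $p$ arcs, or with between $1$ and $p$ arcs if it starts at $0$. Its cost is $c_r$ and its total demand is $q(r)$. The *prior demand* $d_r$ satisfies $0\le d_r\le Q-q(r)$.

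We say that $r$ *enters* the customers on $P_r$ other than its first node, and we denote their number by $v_r$. Let $R_i^+$ and $R_i^-$ be the sets of $p$-steps that start and end at $i$, respectively. The LP bound $z_p$ is the optimal value of the following problem over finitely supported $x\ge0$.

$$\min \sum_r c_r x_r \tag{1}$$

$$\sum_{r \text{ enters } i} x_r = 1 \qquad \forall i\in N' \tag{2}$$

$$\sum_{r\in R_i^+} x_r = \sum_{r\in R_i^-} x_r \qquad \forall i\in N' \tag{3}$$

$$\sum_{r\in R_i^+} (d_r+q_i)\,x_r = \sum_{r\in R_i^-} (d_r+q(r))\,x_r \qquad \forall i\in N' \tag{4}$$

Instead of (2), DMS require every customer to have degree two, which is equivalent in the presence of (3). They also consider (4) with $\ge$ in place of equality. All arguments below apply to that version too.

If $p\ge n+1$, every $p$-step starts at $0$. By (3), only steps whose path is a route can then have positive weight, and (1)-(4) becomes the LP relaxation of the set partitioning formulation. Hence $z_p$ equals the *set partitioning bound* $z_{SP}$ for all $p\ge n+1$.

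We construct all our solutions by cutting walks. A walk $W$ may repeat customers, and its demand $q(W)$ counts every visit.

**Lemma 1.** *Let $W$ be a walk in $G$ that starts at $0$ or whose number of arcs is a multiple of $p$. Let $0\le d\le Q-q(W)$. Cut $W$ after every $p$ arcs, counting backwards from its last node, and suppose that all pieces are elementary. Then the pieces can be made into $p$-steps, the first with prior demand $d$ and the last with final load $d+q(W)$, whose terms in (3) and (4) cancel at every cutting point. Together they have the cost of $W$ and enter each customer as often as $W$ does.*

*Proof.* Only the first piece can have fewer than $p$ arcs, and in that case it starts at $0$. Give each piece the prior demand $d$ plus the demand of all visits that precede its first node. No load exceeds $d+q(W)\le Q$. At a cutting point, one piece ends and the next starts with the same load, so their terms cancel. The last claim holds because the pieces partition the arc traversals of $W$. $\square$

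### 2.3 Compactness

The next result is due to DMS. We include a proof, by the single-commodity flow argument of Gavish (1984), to keep the paper self-contained. Let $\theta_{ij}$ be the total weight of the steps that traverse arc $(i,j)$.

**Proposition 2.** *Fix $p$. Keeping only the steps with $d_r\in\{0,Q-q(r)\}$ in (1)-(4), and requiring $\theta$ to be binary, gives a compact formulation of the CVRP with LP bound $z_p$.*

*Proof.* For a given path, the coefficients of $x_r$ are affine in $d_r$. Any step can thus be replaced by a convex combination of the two extreme steps on its path, without changing the cost or $\theta$. This leaves $O(n^{p+1})$ variables. By Lemma 1, every CVRP solution yields a solution of equal cost with binary $\theta$.

Conversely, let $\theta$ be binary. By (2) and (3), each customer $i$ has one selected incoming arc $(h,i)$ and one selected outgoing arc $(i,j)$. Define the load of a step on $(i,j)$ as its prior demand plus the demand on its path up to and including $i$. Let $\ell_{ij}\in[0,Q]$ be the $x$-weighted average of these loads. Then (2) and (4) give $\ell_{ij}=\ell_{hi}+q_i$. Hence the selected arcs contain no cycle, and each selected path from $0$ to $n+1$ has demand at most $Q$. They form a CVRP solution of cost $\sum_{(i,j)} c_{ij}\theta_{ij}=\sum_r c_rx_r$. $\square$

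## 3 LP bounds

We compare the bounds $z_p$ in Section 3.1 and prove the main theorem in Section 3.2. The two sections are independent of each other. Section 3.3 relates our arguments to the earlier ones. All lower bounds on $z_p$ come from the following lemma.

**Lemma 3.** *For every instance and every $p$, some $p$-step $r$ satisfies $v_r\ge1$ and $c_r/v_r\le z_p/n$. If $p\ge n+1$, it can be chosen such that $P_r$ is a route.*

*Proof.* Let $x$ be optimal. Summing (2) over the customers gives $\sum_r v_rx_r=n$, while $\sum_r c_rx_r=z_p$. If $c_r>v_rz_p/n$ for all $r$ with $x_r>0$ and $v_r\ge1$, the second sum would exceed $z_p$. For $p\ge n+1$, all steps with $x_r>0$ are routes. $\square$

### 3.1 Progression of LP bounds

The $p$-step formulations are ordered exactly by divisibility.

**Proposition 4.** *Let $p$ and $s$ be positive integers. If $p$ divides $s$, then $z_p\le z_s$ on every instance. Otherwise, there is an instance with unit demands on which $z_s<z_p$.*

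*Proof.* If $p$ divides $s$, use Lemma 1 to cut each $s$-step of an optimal solution into $p$-steps of the same weight. Feasibility and cost are preserved, so $z_p\le z_s$.

Otherwise, let $m=\lfloor s/p\rfloor\ge0$ and $n=(m+1)p$, so that $mp<s<n$. Divide the customers into $m+1$ clusters of size $p$ according to their residue modulo $m+1$. Arcs within a cluster cost $0$, and all other arcs, including those at the depots, cost $1$. Demands are $1$, and $Q=Ks$ with $K=3p$. A *shift* adds a constant to all customers modulo $n$ and fixes the depots. Shifts preserve costs.

A $p$-step touches a depot or contains $p+1$ customers, so it costs at least $1$. It enters at most $p$ customers. By Lemma 3, $z_p\ge n/p$.

To bound $z_s$, list the customers cluster by cluster, and let $P$ be the path through the first $s+1$ of them. It costs at most $m$, and every customer is the first node of one shift of $P$. Construct a walk $W$ as follows. Go from $0$ to customer $1$. Then, $K$ times in succession, follow the shift of $P$ that starts at the current customer. Finally, replace the last node by $n+1$.

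The walk $W$ makes $Ks=Q$ customer visits and costs at most $Km+2$. Lemma 1 with $d=0$ cuts it into $s$-steps, namely its first arc and the $K$ paths that follow. These steps satisfy (3) and (4), because both ends of $W$ are depots.

Now take all $n$ shifts of $W$, cut in this way, each with weight $1/Q$. Each of the $Q$ visits of $W$ is moved to a given customer by exactly one shift, so (2) holds as well. Therefore
$$z_s\le \frac{n(Km+2)}{Ks}=\frac np\cdot\frac{mp+2/3}{s}<\frac np\le z_p. \qquad\square$$

For example, for $p=2$ and $s=3$ the clusters are $\{1,3\}$ and $\{2,4\}$. We can take $P=(1,3,2,4)$, and we find $z_3\le 16/9<2\le z_2$.

Proposition 4 contains Propositions 2, 5 and 7 of DMS, the last one being the case $s<p$. It also gives their Corollaries 3 and 4, since $z_1\le z_p\le z_{p(n+1)}=z_{SP}$.

The examples of DMS are Euclidean, and ours can be made so. Place the clusters, in order of residue, at the vertices of a regular $(m+1)$-gon with unit sides, which is a segment or a point if $m\le1$. List them in that order to define $P$. Place the depot at distance between $1$ and some integer $C$ from every cluster. Every shift of $W$ then costs at most $Km+2C$, and the proof goes through with $K=3pC$.

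### 3.2 A strongest compact formulation

We use the textbook encoding of a graph by costs $1$ and $2$, see Garey and Johnson (1979). For an undirected graph $H$ on $\{1,\dots,n\}$, let $I_H$ be the instance with unit demands and $Q=n$ in which
$$c_{ij}=\begin{cases}2&\text{if $i$ and $j$ are customers that are not adjacent in } H,\\ 1&\text{otherwise.}\end{cases}$$
These costs are symmetric and satisfy the triangle inequality. A solution with $k$ routes has $n+k$ arcs. It thus costs at most $n+1$ precisely when it is a single route with only arcs of cost $1$. Hence, on $I_H$,
$$z^*\le n+1\iff H\text{ has a Hamiltonian path.}\tag{5}$$
The set partitioning bound obeys the same threshold.

**Proposition 5.** *On $I_H$, we have $z_{SP}\le n+1$ if and only if $H$ has a Hamiltonian path.*

*Proof.* If $H$ has a Hamiltonian path, then $z_{SP}\le z^*\le n+1$. Conversely, suppose that $z_{SP}\le n+1$. By Lemma 3, some route with $v$ customers, $1\le v\le n$, costs at most $v+v/n$. This route has $v+1$ arcs, each of cost at least $1$. So $v=n$ and every arc costs $1$, which means that the customers on the route form a Hamiltonian path of $H$. $\square$

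**Corollary 6.** *Computing any number $L$ with $z_{SP}\le L\le z^*$ is strongly NP-hard, even on the instances $I_H$. In particular, this holds for the set partitioning bound.*

*Proof.* By (5) and Proposition 5, $L\le n+1$ if and only if $H$ has a Hamiltonian path. No number in $I_H$ exceeds $\max\{n,2\}$. $\square$

Corollary 6 implies Proposition 8 and Corollary 9 of DMS. We now turn to the main result. Either part of the following theorem implies their Proposition 10, and part (ii) is the sharper statement established in their proof. The proof of part (i) uses only (5).

**Theorem 7.** *Suppose that $P\ne NP$, and let $F$ be a compact formulation of the CVRP.*

*(i) Some compact formulation is strictly stronger than $F$.*

*(ii) There is an instance, with $n$ customers say, on which $z_F<z_p$ for every $p\ge n+1$.*

*In particular, the CVRP has no strongest compact formulation.*

*Proof.* (i) If $z_F=z^*$ on all instances, then by (5) computing $z_F$ decides the Hamiltonian path problem in polynomial time. So $z_F<z^*$ on some instance. Let $k$ be its number of customers. On instances with at most $k$ customers, compute $z^*$ by enumeration and add to $F$ the valid inequality that the objective is at least $z^*$. Since $k$ is a constant, the resulting formulation is compact. Its LP bound is $z^*$ on these instances and $z_F$ on all others, so it is strictly stronger than $F$.

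(ii) By Corollary 6, we cannot have $z_{SP}\le z_F\le z^*$ on every instance. Hence $z_F<z_{SP}$ on some instance, and $z_{SP}=z_p$ for all $p\ge n+1$. $\square$

The assumption $P\ne NP$ cannot be dropped under our definitions. If $P=NP$, then $z^*$ can be computed in polynomial time. Adding the inequality of part (i) to the 1-step formulation on every instance then gives a strongest compact formulation.

For integer data, call a formulation *pseudo-compact* if it can be constructed in time polynomial in the input length and the largest input number. On the instances $I_H$, this is polynomial time. The same proof therefore gives Theorem 7 with "pseudo-compact" in place of "compact" throughout. For $P\ne NP$, this confirms a conjecture in Section 7 of DMS, as would any proof of strong NP-hardness of this kind.

### 3.3 Comparison with earlier proofs

DMS reach the nonexistence of a strongest compact formulation through the compactness of the $p$-step formulation, their depot flow bound (Lemma 13) and their reduction from the partition problem. Theorem 7(i) uses none of these. Its mechanism, that a polynomial time algorithm may be improved at will on inputs of bounded size, is standard in complexity theory. It is also what underlies the choice of a large fixed $p$ in DMS.

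For part (ii), we replace the depot flow bound, which DMS derive from all three families of constraints, by the sum of the constraints (2). The same averaging also shortens their own reduction, in which $\sum_i q_i=2Q$ and every nonempty route costs $2$. Summing (2) with multipliers $q_i$ gives $\sum_r q(r)x_r=2Q$. So $z_{SP}\le4$ forces some route to have demand exactly $Q$, which solves the partition problem.

Several ideas in Proposition 4 are not ours. The cutting argument, the clusters of $p$ customers, the cyclic averaging and the count giving $z_p\ge n/p$ all appear in Munari et al. (2017). Lemma 3 is that count in general form. In their model, the load constraints can be met without any flow through the depot, which (4) does not allow. To handle (4), DMS calibrate the capacity and the weights of three types of steps, verify each family of constraints, and sharpen the lower bound with the depot flow. They treat the case $s<p$ with a second instance.

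Our contribution here is to chain the shifted paths into one long walk. Then (3) and (4) hold by construction, the weights are uniform, and the cost of the depot arcs is spread over so many visits that the simple bound $n/p$ suffices. Giving a small weight to a walk with repeated visits is a familiar device in the study of route relaxations, see for example You (2026).

## 4 Conclusion and future research

If $P\ne NP$, the absence of a strongest compact formulation follows directly from the hardness of the CVRP. The sharper results of DMS on the set partitioning bound and the $p$-step bounds need only two further tools, averaging the cost per customer and cutting a walk into steps.

Two questions lie outside the scope of these arguments. First, Proposition 4 concerns the basic $p$-step formulation. DMS also study strengthened variants with 2-cycle elimination constraints, which our solution can violate, so a different construction would be needed there. Second, Theorem 7 says nothing about natural classes of formulations of a given size, such as those with quadratically many variables and constraints that do not depend on the costs. As DMS point out, the search for strong formulations of limited size remains meaningful.
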